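# Sharp bounds for importance sampling of all portfolios of correlated lognormals at once

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how well a single importance sampling distribution can serve every portfolio of $d$ correlated lognormal assets. Let the tail probability be $\alpha=\bar\Phi(t)$ with $t\to\infty$, and let all volatilities be at least a fixed $\sigma>0$. For long-only portfolios and the least favourable covariance matrix, the best relative second moment is $d^{(2-\sqrt2+o(1))\sqrt{t/\sigma}}$ when $\log t\ll\log d\ll t$. It is of order $t^{(d-1)/2}$ when $d$ is fixed. An explicit mixture of mean shifts is logarithmically efficient for all such portfolios and matrices as long as $d\le e^{(1-\delta)\sigma t}$. For $d\ge e^{(1+\delta)\sigma t}$ there are matrices for which no common sampler improves on crude Monte Carlo on the logarithmic scale. Finally, suppose that short sales are allowed, the covariance matrix is fixed and nonsingular, and all probabilities of at least $\alpha$ must be served. Then the optimal order is $t^{(3d+1)/2}$, and it is attained by the variance scaling of Asmussen, Blanchet, Juneja and Rojas-Nandayapa.

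**Keywords:** correlated lognormals, importance sampling, variance scaling, minimax efficiency, risk region, Gaussian width, rare-event simulation.

## 1 Introduction

Let $\mathbf Y\sim N(0,\mathbf\Sigma)$ be the log-prices of $d\ge 2$ assets, and let $S_w=\sum_i w_ie^{Y_i}$ be the value of the portfolio $w$. Means are absorbed in the weights. In margin calculations and portfolio optimization, scenarios are drawn once and then used for many portfolios, so the sampling distribution must be chosen before $w$ is known. We determine what this requirement costs.

Write $Y_i=\sigma_i\langle u_i,Z\rangle$, where the $u_i$ are unit vectors and $Z$ has the standard Gaussian density $\varphi$. If $Z$ is sampled from a density $q$, the likelihood ratio estimator of an event $E$ has relative second moment
$$\rho(q,E)=\frac1{\mathbb P(E)^2}\int_E\frac{\varphi^2}{q}.$$
Fix a level $\alpha=\bar\Phi(t)$, where $\bar\Phi$ is the standard normal tail, so that $t\sim\sqrt{2\log(1/\alpha)}$. Let $\mathcal E$ be the class of events $\{S_w>b\}$ with $w\ge0$ and probability $\alpha$. We study
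$$R(\mathbf\Sigma)=\inf_q\sup_{E\in\mathcal E}\rho(q,E),\qquad U=\bigcup_{E\in\mathcal E}E .$$
The *risk region* $U$ is the event that some long-only portfolio exceeds its own upper $\alpha$-quantile. Sampling conditionally on $U$ gives $R\le\mathbb P(U)/\alpha$. Crude Monte Carlo has $\rho=1/\alpha$, and *logarithmic efficiency* means $\rho=\alpha^{-o(1)}$.

Asmussen, Blanchet, Juneja and Rojas-Nandayapa (2011) proposed two estimators for a fixed portfolio and a fixed $\mathbf\Sigma$. The first inflates the covariance matrix and uses nothing about the portfolio except the rarity of the event. Its variance bound contains a power of $\log b$ that grows with $d$, which they point out as a drawback. The second makes one asset large and has vanishing relative error. Further efficient estimators for a fixed portfolio are due to Kortschak and Hashorva (2013), Gulisashvili and Tankov (2016), who also allow short positions, and Botev, Salomone and Mackinlay (2019).

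Samplers shared by many events have been studied in other settings. Glasserman and Juneja (2008) vary the threshold. Deo and Murthy (2021) and Blanchet, Zhang and Zwart (2024) treat general losses in fixed dimension. Fairbrother, Turner and Wallace (2022) introduced risk regions and described them for elliptical returns. Beh and Morio (2026) reduce the minimax problem for finitely many events to a concave maximization, a form of the information radius of Sibson (1969). We know of no earlier determination of the minimax rate for lognormal portfolios, in fixed or growing dimension.

Our contributions are the following. Fix $\sigma>0$, and let $R^*$ and $P^*$ be the suprema of $R(\mathbf\Sigma)$ and $\mathbb P(U)/\alpha$ over all $d\times d$ covariance matrices with $\min_i\sigma_i\ge\sigma$. For $\log t\ll\log d\ll t$ we prove
$$\log R^*\sim(2-\sqrt2)\sqrt{t/\sigma}\,\log d,\qquad \log P^*\sim\sqrt{t/\sigma}\,\log d .$$
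An explicit sampler attains the second rate. It shifts the mean along about $\sqrt{t/\sigma}$ randomly chosen assets at once. The sampler attaining $2-\sqrt2$ comes from an existence argument, based on a new inequality for the Gaussian width. We also show that $R^*=\Theta(t^{(d-1)/2})$ for fixed $d$, and that logarithmic efficiency breaks down abruptly at $\log d\sim\sigma t$. The matrices in these lower bounds depend on $t$.

With short sales, a lower bound holds for *every* fixed nonsingular $\mathbf\Sigma$. Among samplers that serve all portfolios and all levels down to $\alpha$, variance scaling turns out to be optimal up to a constant factor. All our lower bounds concern likelihood ratio estimators with a common $q$. They do not restrict methods tuned to one portfolio.

Section 2 describes the tail events. Section 3 contains the upper bounds in growing dimension, and Section 4 the matching examples and the case of fixed $d$. Section 5 treats short sales.

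## 2 Tail Events of Lognormal Portfolios

Limits are taken as $t\to\infty$ with $\sigma$ fixed, and $t\ge1$ throughout. Put
$$\kappa=t/\sigma,\qquad h=\frac{\log d}{\sigma t},\qquad W=\sqrt\kappa\,\log d .$$
For a probability vector $\pi$ let $H(\pi)=-\sum_i\pi_i\log\pi_i$ and $u_\pi=\sum_i\pi_iu_i$. We use Gibbs' inequality
$$\log\sum_ie^{x_i}\ge\sum_i\pi_ix_i+H(\pi).\tag{1}$$
Singular matrices are allowed. The dimension of $Z$ does not affect $R$, because integrating out an irrelevant coordinate of $q$ cannot increase $\rho$.

**Lemma 1.** *Suppose $\min_i\sigma_i\ge\sigma$. Every $E=\{S_w>b\}\in\mathcal E$ is disjoint from the ball $\{|z|\le t\}$. It is a union of half-spaces $\{\langle u_\pi,z\rangle>rs\}$, where $r=|u_\pi|>0$,*
$$s\ge t\qquad\text{and}\qquad rs\ge t-H(\pi)/\sigma.\tag{2}$$

*Proof.* The complement of $E$ is closed and convex. If a point of the ball lay in $E$, separation would give a half-space in $E$ of probability greater than $\alpha$. This proves the first claim. Evaluating $S_w$ at $tu_i$ then gives
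$$w_ie^{\sigma_it}\le b.\tag{3}$$

The event $E$ is the union of its open tangent half-spaces. At a boundary point $x$ put $p_i=w_ie^{\sigma_i\langle u_i,x\rangle}/b$, $\tilde\sigma=\sum p_i\sigma_i$ and $\pi_i=p_i\sigma_i/\tilde\sigma$. The tangent half-space is $\{\langle u_\pi,z\rangle>\langle u_\pi,x\rangle\}$, and its distance $s$ from the origin is at least $t$. By (3), $\sigma_i\langle u_i,x\rangle\ge\sigma_it+\log p_i$. Averaging with weights $p_i$ gives $rs\ge t-H(p)/\tilde\sigma$.

The function $y\mapsto\sum_iy_i\log(\sum_jy_j/y_i)$ is nondecreasing in each coordinate. Comparing $(\sigma p_i)$ with $(\sigma_ip_i)$ shows that $\sigma H(p)\le\tilde\sigma H(\pi)$, and (2) follows. □

Thus a half-space close to the origin has $r$ close to one when $h$ is small. It can only combine assets that are strongly correlated.

All lower bounds rest on the following observation.

**Lemma 2.** *Let $A_\theta\subset E_\theta$ satisfy $\mathbb P(A_\theta)\ge\eta\,\mathbb P(E_\theta)$. Suppose that, for some distribution of $\theta$, every point lies in $A_\theta$ with probability at most $1/N$. Then $\sup_\theta\rho(q,E_\theta)\ge\eta^2N$ for all $q$. In particular this holds for $N$ disjoint sets $A_\theta$.*

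*Proof.* By Cauchy–Schwarz, $\rho(q,E_\theta)\ge\eta^2/q(A_\theta)$. The average of $q(A_\theta)$ is at most $1/N$. □

## 3 Asymptotically Optimal IS via Multiple Shifts

For $\mathbf i\in\{1,\dots,d\}^k$ write $v_{\mathbf i}=(u_{i_1}+\dots+u_{i_k})/k$. Assume $h<1$. The sampler has a parameter $\tau\ge t$, which equals $t$ except in Section 3.1.

**Algorithm 1**

1. Put $\bar c=\tau^2/((1-h)t)$, $k=\lceil\bar c/\sqrt{\sigma\tau}\,\rceil$ and $K=\lfloor\bar c-\tau\rfloor+1$.
2. Draw $\mathbf i$ uniformly from $\{1,\dots,d\}^k$ and $c$ uniformly from $\{\tau,\tau+1,\dots,\tau+K-1\}$.
3. Draw $Z\sim N(cv_{\mathbf i},\mathbf I)$. Return $Z$ with the weight $\varphi(Z)/q_\tau(Z)$, where
$$\frac{q_\tau(z)}{\varphi(z)}=\frac1{Kd^k}\sum_{c,\mathbf i}\exp\Big(c\langle v_{\mathbf i},z\rangle-\frac{c^2}2|v_{\mathbf i}|^2\Big).$$

The sum has $Kd^k$ terms. It is computed once per scenario and serves all portfolios.

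**Proposition 1.** *On every half-space of Lemma 1 with $s\ge\tau$,*
$$\log\frac{q_\tau}{\varphi}\ge\frac{\tau^2-1}2-k\sigma(\tau-t)-\log(Kd^k).$$

*Proof.* We use Maurey's sampling argument (Pisier, 1981), keeping track of the entropy. Write $H=H(\pi)$ and $\gamma=\max\{r,(t-H/\sigma)/\tau\}\le1$. By (2), a point $z$ of the half-space satisfies $\langle u_\pi,z\rangle\ge\tau\gamma$. Since $\tau\le\tau/\gamma\le\bar c$, the grid contains a value $c\in(\tau/\gamma-1,\tau/\gamma]$.

If the indices are drawn independently from $\pi$, then $\mathbb Ev_{\mathbf i}=u_\pi$ and
$$\mathbb E|v_{\mathbf i}|^2=r^2+\frac{1-r^2}k\le\gamma^2+\frac{2(1-\gamma)}k\le\gamma^2+\frac{2(H+\sigma(\tau-t))}{k\sigma\tau}.$$
Apply (1) to this product distribution, whose entropy is $kH$. We obtain
$$\log\frac{Kd^kq_\tau(z)}{\varphi(z)}\ge c\tau\gamma-\frac{c^2\gamma^2}2-\frac{c^2}{k\sigma\tau}\big(H+\sigma(\tau-t)\big)+kH .$$
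The first two terms add up to at least $(\tau^2-1)/2$. Since $c^2/(k\sigma\tau)\le k$, the terms containing $H$ have a nonnegative sum. □

**Theorem 1.** *Suppose $\min_i\sigma_i\ge\sigma$ and $h<1$. Take $\tau=t$, so that $k=\lceil\sqrt\kappa/(1-h)\rceil$ and $K\le1+th/(1-h)$. Then both $\sup_{E\in\mathcal E}\rho(q_t,E)$ and $\mathbb P(U)/\alpha$ are at most*
$$5(t+1)K\,d^{\,k}.$$

*Proof.* On $U$, Proposition 1 and the bound $\alpha\ge e^{-t^2/2}/(\sqrt{2\pi}(t+1))$ give $\varphi/q_t\le5(t+1)Kd^k\alpha$. Integrate this against $\varphi$ over $E$, and against $q_t$ over $U$. □

### 3.1 The Optimal Constant

Theorem 1 bounds the likelihood ratio at every point of $U$. A bound on the second moment costs less. For a compact convex set $M$ let $\omega(M)=\mathbb E\max_{\beta\in M}\langle\beta,Z\rangle$ be its Gaussian width.

**Proposition 2.** *There is a density $q$ such that every convex function $F$ with subgradients in $M$ satisfies*
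$$\int\frac{e^{2F}\varphi^2}{q}\le\big(\mathbb Ee^{F(Z)}\big)^2\,e^{(2-\sqrt2)\,\omega(M)}.$$

With the constant $1$ in place of $2-\sqrt2$, this follows from the Wills functional inequality of Vitale (1996). The width of a set of gradients was used as a measure of complexity by Eldan (2018), also together with stochastic control.

We need two standard facts, due to Föllmer and to Boué and Dupuis; see Lehec (2013). Write $\|v\|^2=\mathbb E\int_0^1|v_s|^2ds$, and let $P_s$ be the heat semigroup.

* **(F1)** Let $\zeta$ have density $f\varphi$ with $\log f$ Lipschitz, and let $X$ be a Brownian bridge from $0$ to $\zeta$. Put $v_s=\nabla\log P_{1-s}f(X_s)$. Then $X_s-\int_0^sv$ is a Brownian motion in the filtration of $X$, and $\mathbb E\log f(\zeta)=\|v\|^2/2$.
* **(F2)** For a Brownian motion $B$, a Lipschitz function $F$ and a bounded adapted process $u$, we have $\mathbb EF(B_1+\int_0^1u)-\|u\|^2/2\le\log\mathbb Ee^{F(B_1)}$.

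*Proof of Proposition 2.* Consider first finitely many functions $F_j$, normalized by $\mathbb Ee^{F_j}=1$. Put $\Psi=(\sum_j\Pi_je^{2F_j})^{1/2}$, where the probability vector $\Pi$ maximizes $\psi=\mathbb E\Psi(Z)$. The first-order conditions give $\mathbb E[e^{2F_j}/\Psi]\le\psi$. Hence $q=\Psi\varphi/\psi$ satisfies $\int e^{2F_j}\varphi^2/q\le\psi^2$ for all $j$. We must bound $\psi$.

Let $(J,\zeta)$ have joint density $\Pi_je^{2F_j}\varphi/(\psi\Psi)$, and let $\Pi'$ be the law of $J$. The marginal and conditional densities of $\zeta$ are $f\varphi$ and $f_j\varphi$, where $f=\Psi/\psi$ and $f f_j=(\Pi_j/\Pi_j')e^{2F_j}/\psi^2$. Since $\mathbb E\log(\Pi_J/\Pi'_J)\le0$,
$$2\log\psi\le\mathcal I-2D,\qquad \mathcal I=\mathbb E\log\frac{f_J(\zeta)}{f(\zeta)},\qquad D=\mathbb E[\log f_J(\zeta)-F_J(\zeta)].\tag{4}$$

Apply (F1) twice to the same bridge, once given $J$ and once unconditionally. This gives
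$$\zeta=B_1+\int_0^1v=\bar B_1+\int_0^1\bar v .$$
By Bayes' formula, $\bar v_s=\mathbb E[v_s\mid X_{[0,s]}]$. Therefore
$$2\mathcal I=\|v\|^2-\|\bar v\|^2=\|v-\bar v\|^2=\mathbb E\int_0^1\langle v,v-\bar v\rangle .$$

Put $\beta=\nabla F_J(\zeta)$, which exists almost surely and lies in $M$. Define
$$\hat\beta_s=\mathbb E[\beta\mid J,X_{[0,s]}],\qquad \Delta=\|v-\hat\beta\|^2/2,\qquad \chi=\mathbb E\langle\beta,B_1\rangle.$$
Convexity gives $F_J(y)\ge F_J(\zeta)+\langle\beta,y-\zeta\rangle$ for all $y$, and we use this in two ways. First take $y=B_1+\int_0^1\hat\beta$. By (F2), applied given $J$,
$$0\ge\mathbb EF_J(\zeta)+\mathbb E\int_0^1\langle\hat\beta,\hat\beta-v\rangle-\tfrac12\|\hat\beta\|^2=\Delta-D .$$
Next exponentiate and integrate against $\varphi(y)$. This gives $0\ge F_J(\zeta)-\langle\beta,\zeta\rangle+|\beta|^2/2$. Taking expectations,
$$\Delta\le\tfrac12\|v-\beta\|^2\le D+\chi .$$
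Thus $\Delta\le D+a\chi$ for every $a\in(0,1)$.

Since $\bar B_1$ is standard Gaussian,
$$\omega(M)\ge\mathbb E\langle\beta,\bar B_1\rangle=\chi+\mathbb E\int_0^1\langle\hat\beta,v-\bar v\rangle\ge\chi+2\mathcal I-2\sqrt{\mathcal I\Delta}\ge(2-a)\mathcal I-\frac Da .$$
The last step uses $2\sqrt{\mathcal I\Delta}\le a\mathcal I+\Delta/a$. For $a=1-1/\sqrt2$ the right side equals $(\mathcal I-2D)/(2-\sqrt2)$. With (4), this proves the claim for finite families.

The normalized functions $F$ and the functions $\log(q/\varphi)$ are uniformly Lipschitz and bounded at the origin. Take finite families increasing to a set that is dense for locally uniform convergence. The Arzelà–Ascoli theorem and dominated convergence give the general case. □

**Proposition 3.** *If $d\to\infty$ and $h\to0$, then $\log R^*\le(2-\sqrt2+o(1))W$.*

*Proof.* We divide the half-spaces of Lemma 1 into $e^{o(W)}$ groups and give one sampler for each group. Neither the groups nor the samplers depend on the portfolio. The uniform mixture of these samplers then proves the claim. All error terms below are uniform in $\mathbf\Sigma$ and $E$.

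*Distant half-spaces.* Let $\tau=t+2W/t$, so that $\tau/t=1+o(h)$. On the half-spaces with $s\ge\tau$, Proposition 1 gives $\log(q_\tau/\varphi)\ge t^2/2+W-o(W)\ge\log(1/\alpha)$. This part of $E$ contributes at most $\alpha^2$ to the second moment.

*The other groups.* If $s<\tau$, then (2) gives
$$1-r^2\le\frac{2H(\pi)}{\sigma t}+o(h)\le3h.\tag{5}$$
Let $k_0=\lceil t^{1/3}\rceil$. Sampling $k_0$ indices from $\pi$ shows that $|v_{\mathbf i}-u_\pi|^2\le3h/k_0$ for some $\mathbf i\in\{1,\dots,d\}^{k_0}$. Assign the half-space to the first such $\mathbf i$. There are at most $d^{k_0}=e^{o(W)}$ groups.

Fix a group. Let $e=v_{\mathbf i}/|v_{\mathbf i}|$, let $Q$ be the projection on $e^\perp$, and write $z_0=\langle e,z\rangle$ and $z'=Qz$. For all $\pi$ in the group,
$$|Qu_\pi|^2\le3h/k_0,\qquad\langle e,u_\pi\rangle=1-O(h).\tag{6}$$
Let $M$ be the closed convex hull of the vectors $tQu_\pi/\langle e,u_\pi\rangle$ in the group, over all portfolios. For a given $E$, let $E'$ be the union of its half-spaces in the group. If it is not empty, it has the form
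$$E'=\{G>t^2\},\qquad G(z)=tz_0+F(z'),$$
where $F$ is convex with subgradients in $M$.

*The width of $M$.* Put $c=\sqrt{\sigma t}$ and
$$\Lambda(z)=\frac1d\sum_i\exp\big(c\langle Qu_i,z\rangle-c^2|Qu_i|^2/2\big).$$
By (5) and (6),
$$\frac{c^2}2\sum_i\pi_i|Qu_i|^2\le\frac{c^2}2\big(1-r^2+|Qu_\pi|^2\big)\le H(\pi)+o(\log d).$$
Hence (1) gives $c\langle Qu_\pi,z\rangle\le\log\Lambda(z)+(1+o(1))\log d$. Since $\mathbb E(\log\Lambda(Z))_+\le\mathbb E\Lambda(Z)=1$ and $t/c=\sqrt\kappa$, we get $\omega(M)\le(1+o(1))W$.

*The normalizing constant.* By (6), $G$ is Lipschitz with constant $t_1=t+2th/k_0$. Also $\mathbb P(E')\le\bar\Phi(t)$. For $x\ge0$, Gaussian isoperimetry and the Neyman–Pearson lemma give, respectively,
$$\mathbb P(G>t^2+t_1x)\le\bar\Phi(t+x),\qquad \mathbb P(G>t^2-tx)=\mathbb P(Z+xe\in E')\le\bar\Phi(t-x).$$
So $G$ is stochastically smaller than $t^2+\max\{t(\xi-t),t_1(\xi-t)\}$ with $\xi\sim N(0,1)$. Consequently
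$$\mathbb Ee^F=e^{-t^2/2}\,\mathbb Ee^G\le1+e^{(t_1-t)^2/2}=e^{o(W)},$$
because $(t_1-t)^2=O(t^{1/3}\log d)$.

*The sampler.* Draw $z_0$ from $N(t,1)$ and, independently, $z'$ from the density of Proposition 2. Call the joint density $q$. Using $\mathbb I(E')\le e^{2(G-t^2)}$ and integrating over $z_0$, we obtain
$$\int_{E'}\frac{\varphi^2}q\le e^{-t^2}(\mathbb Ee^F)^2e^{(2-\sqrt2)\omega(M)}\le\alpha^2e^{(2-\sqrt2+o(1))W}.\qquad\square$$

## 4 Sharp Rates for Long-Only Portfolios

**Theorem 2.** *If $\log d/\log t\to\infty$ and $\log d/t\to0$, then*
$$\log R^*\sim(2-\sqrt2)\sqrt{t/\sigma}\,\log d,\qquad\log P^*\sim\sqrt{t/\sigma}\,\log d .$$

The example has a strong common factor: $Y_i=\sigma Z_0+\langle a_i,Z'\rangle$ with $Z=(Z_0,Z')$. For a probability vector $p$ put
$$\bar a=\sum_ip_ia_i,\qquad\bar\sigma=\sqrt{\sigma^2+|\bar a|^2},\qquad\nu=(\sigma,\bar a)/\bar\sigma,\qquad g(y)=\log\sum_ip_ie^{\langle a_i-\bar a,y\rangle}.$$
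The next lemma produces a portfolio whose tail event is comparable to a half-space with normal $\nu$.

**Lemma 3.** *Fix $\delta\in(0,1)$. Suppose that $|\bar a|\le\sigma$ and $g(y)\le(1-\delta)|y_T|^2/(2\kappa)$ for all $y$, where $y_T$ is the restriction of $y$ to a set $T$ of $o(t^2)$ coordinates. Then, for large $t$, some $E\in\mathcal E$ contains a half-space $\{\langle\nu,z\rangle>s\}$ with $t\le s=(1+o(1))t$ and*
$$\bar\Phi(s)\ge\tfrac12(\delta/2)^{|T|/2}\alpha .$$

*Proof.* Let $E_s$ be the event with $w_i=p_i\exp(-s\langle(\sigma,a_i),\nu\rangle)$ and $b=1$. Then $s\nu+z\in E_s$ exactly when $\bar\sigma\langle\nu,z\rangle+g(z')>0$. Since $g\ge0$, the event contains the half-space. A change of measure gives
$$\mathbb P(E_s)=e^{-s^2/2}\,\mathbb E\big[e^{-s\langle\nu,Z\rangle};\ \langle\nu,Z\rangle>-g(Z')/\bar\sigma\big].$$
Given $Z'$, the variable $\langle\nu,Z\rangle$ is normal with variance at least $1/2$. So for $t\le s\le(1+\delta/2)t$,
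$$\bar\Phi(s)\le\mathbb P(E_s)\le2\bar\Phi(s)\,\mathbb Ee^{sg(Z')/\sigma}\le2\bar\Phi(s)(2/\delta)^{|T|/2}.$$
By continuity, $\mathbb P(E_s)=\alpha$ for some $s$ in this interval. The same inequalities give the two estimates for $s$. □

**Lemma 4.** *As $m\to\infty$, uniformly over $x\in\mathbb R^m$ with $\sum_j x_j=0$,*
$$\log\Big(\frac1m\sum_je^{x_j}\Big)\le(1+o(1))\frac{|x|^2}{4\log m}.$$

*Proof.* Let $y=|x|$. Expanding in power series bounds the left side by $\log(1+(e^y-1-y)/m)$. If $y\le\frac12\log m$, this is at most $y^2/(2\sqrt m)$. Otherwise it is at most $\log2+(y-\log m)_+\le\log2+y^2/(4\log m)$, and $\log 2=o(y^2/\log m)$. □

*Proof of Theorem 2.* The upper bounds are Proposition 3 and Theorem 1. For the lower bounds, fix $\delta,x\in(0,1)$ and set
$$m=\Big\lceil\frac{(1-\delta)\sqrt\kappa}x\Big\rceil,\qquad\lambda=\sqrt{2\log m},\qquad\ell=\Big\lfloor\frac{\log d}{\lambda^2}\Big\rfloor,\qquad\varepsilon=\frac{(1-\delta)\lambda}{\sqrt\kappa}.$$
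Then $\ell\to\infty$, and
$$m\ell\lambda^2\sim(1-\delta)W/x,\qquad m\ell=o(W),\qquad W=o(t^2).\tag{7}$$

Let $Z'$ consist of $\ell$ blocks of $m^2$ coordinates. For each way of choosing one coordinate from every block, create an asset whose vector $a_i$ equals $\varepsilon$ at the chosen coordinates and zero elsewhere. This uses $m^{2\ell}\le d$ assets. Any remaining assets get weight zero.

Let $T$ consist of $m$ coordinates from each block. The number of such sets is
$$N=\binom{m^2}m^{\ell}\ge e^{m\ell\lambda^2/2}.$$
Take $p$ uniform on the assets supported in $T$. Then $\bar a$ equals $\varepsilon/m$ on $T$ and zero elsewhere, so $|\bar a|=o(1)$. The function $g$ is a sum over the blocks, and Lemma 4 gives $g(y)\le(1+o(1))(1-\delta)^2|y_T|^2/(2\kappa)$.

Lemma 3 now provides $E_T\in\mathcal E$ containing $\{\langle\nu,z\rangle>s\}$, with $e^{-s^2/2}\ge\alpha e^{-o(W)}$. The point $s\nu$ has zeroth coordinate $\mu_0=s\sigma/\bar\sigma\sim t$. Its coordinates in $T$ equal $\mu=s\varepsilon/(m\bar\sigma)\sim x\lambda$, and $s^2=\mu_0^2+m\ell\mu^2$. Put $\Delta=m\ell\mu(\lambda-\mu)/\mu_0$ and
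$$A_T=\{z_0>\mu_0-\Delta,\quad z'_j\ge\lambda\text{ for }j\in T,\quad z'_j<\lambda\text{ for }j\notin T\}.$$
These sets are disjoint, and $A_T$ lies in the half-space, hence in $E_T$.

Since $\bar\Phi(\lambda)\le1/m$, the conditions outside $T$ have probability $e^{-O(m\ell)}$. Moreover $\Delta^2=O(W^2/t^2)=o(W)$. Therefore
$$-\log\mathbb P(A_T)=\frac{\mu_0^2}2-\mu_0\Delta+\frac{m\ell\lambda^2}2+o(W)=\frac{s^2}2+\frac{m\ell(\lambda-\mu)^2}2+o(W).$$
So $\mathbb P(A_T)\ge\eta\alpha$ with $\log\eta=-(1-x)^2m\ell\lambda^2/2-o(W)$. By Lemma 2 and (7),
$$\log R^*\ge\log(\eta^2N)\ge(1-\delta)\Big(2-x-\frac1{2x}\Big)W-o(W).$$
Take $x=1/\sqrt2$ and let $\delta\to0$. Similarly, $\log P^*\ge\log(\eta N)\ge(1-\delta)(1-x/2)W-o(W)$, and here we let both $x$ and $\delta$ tend to zero. □

**Remark 1.** The covariance matrix above is singular. Only finitely many events are used, so the bounds persist when a sufficiently small independent term is added to each $Y_i$.

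**Theorem 3.** *For fixed $d\ge2$, both $R^*$ and $P^*$ are $\Theta(t^{(d-1)/2})$.*

*Proof.* For the upper bound take $Z\in\mathbb R^d$ and put $a=(\log d)/\sigma$. If $z\in U$, then $|z|>t$. Also, some term of the relevant portfolio exceeds $b/d$, so (3) gives $\langle u_i,z\rangle>t-a$ for some $i$. Conditioning on this coordinate and using $\mathbb P(\chi^2_{d-1}>y)\le C(1+y)^{(d-3)/2}e^{-y/2}$, we find
$$\mathbb P(U)\le d\alpha+Ce^{-t^2/2}\int_0^a(1+ty)^{(d-3)/2}dy=O(t^{(d-1)/2}\alpha).$$

For the lower bound take the equicorrelated model $Y_i=\sigma Z_0+\kappa^{-1/2}Z'_i$. Hoeffding's lemma gives $g(y)\le|y|^2/(4\kappa)$ for every $p$, so Lemma 3 applies with $\delta=1/2$. The part of its half-space within distance $2\sqrt d$ of the line $\mathbb R\nu$ has probability at least $c\alpha$. It lies in a cone of half-angle $2\sqrt d/t$ about $\nu$. As $p$ varies, $\bar a$ fills a $(d-1)$-dimensional simplex with sides of order $t^{-1/2}$. We can therefore choose $ct^{(d-1)/2}$ disjoint cones and apply Lemma 2. □

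**Remark 2.** In fixed dimension the matrix has to vary with $t$. If $\mathbf\Sigma$ is fixed and all correlations are below one, then $R(\mathbf\Sigma)\to d$. Indeed, for small $\eta$, the probability that two of the $\langle u_i,Z\rangle$ exceed $(1-\eta)t$ is $o(\alpha)$. On the rest of $U$, (3) forces one of them to exceed $t-o(1/t)$. Thus $\mathbb P(U)\le(1+o(1))d\alpha$. The matching bound follows from Lemma 2 with the single-asset portfolios.

We next show that the condition $h<1$ in Theorem 1 marks a true threshold.

**Theorem 4.** *Fix $\delta\in(0,1)$. If $\log d\le(1-\delta)\sigma t$, then $R^*=\alpha^{-o(1)}$, and Algorithm 1 achieves this. If $\log d\ge(1+\delta)\sigma t$, then $R^*=\alpha^{-1+o(1)}$.*

*Proof.* In the first case the bound of Theorem 1 is $e^{O(t^{3/2})}$.

In the second case let $n=\lceil t^4\rceil$, $\varepsilon=t^{-6}$ and $m=\lceil e^{(1+\delta/2)\sigma t}\rceil$. For large $t$ we can form $2n$ sectors $(j,\pm)$ of $m$ assets each. An asset in sector $(j,\pm)$ has log-price $\pm\varepsilon V_j+\sigma\xi$, where $V\sim N(0,\mathbf I_n)$ and each asset has its own independent standard normal $\xi$. Let $\bar X_{j,\pm}$ be the sector average of $e^{\sigma\xi-\sigma^2/2}$.

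Outside an event of probability $o(\alpha)$, all $|V_j|\le2t$ and all $\xi\le(1+\delta/4)t$. After truncating $\xi$ at this level, Bernstein's inequality bounds the probability of $|\bar X_{j,\pm}-1|>\varepsilon^2$ by $2\exp(-c\varepsilon^2e^{\delta\sigma t/4})=o(\alpha/n)$.

For a unit vector $\theta\in\mathbb R^n$, give weight $|\theta_j|e^{-\sigma^2/2}/m$ to each asset of sector $(j,\operatorname{sign}\theta_j)$. Outside an event of probability $o(\alpha)$, the value of this portfolio is
$$\sum_j|\theta_j|+\varepsilon\big(\langle\theta,V\rangle+O(t^{-2})\big).$$
So its event $E_\theta\in\mathcal E$ differs from $\{\langle\theta,V\rangle>t\}$ by a set of probability $o(\alpha)$. It follows that
$$A_\theta=E_\theta\cap\{\langle\theta,V\rangle>t,\ |V|^2\le n+t^3\}$$
has probability $(1-o(1))\alpha$. For uniform $\theta$, the spherical cap bound shows that any given point lies in $A_\theta$ with probability at most
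$$\exp\Big(-\frac{nt^2}{2(n+t^3)}\Big)=\alpha^{1-o(1)}.$$
Lemma 2 and the trivial bound $R^*\le1/\alpha$ complete the proof. □

## 5 Optimality of Variance Scaling under Short Sales

Now let $\mathbf\Sigma$ be fixed and nonsingular, with $Z\in\mathbb R^d$ and $Y_i=\langle a_i,Z\rangle$. Constants may depend on $\mathbf\Sigma$. We allow all events $E=\{S_w>b\}$ with $w\in\mathbb R^d$ and $b\in\mathbb R$.

**Theorem 5.** *For these events,*
$$\inf_q\sup_{\mathbb P(E)\ge\alpha}\rho(q,E)=\Theta\big(t^{(3d+1)/2}\big),\qquad \inf_q\sup_{\mathbb P(E)=\alpha}\rho(q,E)=\Theta\big(t^{3(d-1)/2}\big).$$
*The first order is attained by variance scaling, that is, by sampling $\mathbf Y$ from $N(0,t^2\mathbf\Sigma)$.*

*Proof. Upper bounds.* Let $r$ be the distance from the origin to $E$. We claim that
$$\mathbb P(E)\ge c(1+r)^{-(d+1)/2}e^{-r^2/2}.\tag{8}$$
We may assume $E\ne\mathbb R^d$. Regard $-b$ as the weight of an asset with $a_0=0$. Then $E=\{f>0\}$, where $f$ is the logarithm of the ratio of the long value to the short value.

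The Hessian of $f$ is bounded, uniformly in $w$ and $b$. Its gradient is a difference of convex combinations of two disjoint subsets of the affinely independent points $a_0,\dots,a_d$, so $|\nabla f|\ge c$. Hence every point of $\bar E$ lies on the boundary of an open ball of fixed radius contained in $E$. Apply this to a point closest to the origin. Integrating $\varphi$ over a part of the ball with depth of order $(1+r)^{-1}$ and width of order $(1+r)^{-1/2}$ gives (8).

If $\mathbb P(E)\ge\alpha$ and $t$ is large, then $r\le2t$. Under variance scaling,
$$\varphi/q=t^de^{-(1-t^{-2})|z|^2/2}\le e^2t^de^{-r^2/2}\quad\text{on }E.$$
By (8), $\rho(q,E)=O(t^{(3d+1)/2})$.

If $\mathbb P(E)=\alpha$, then (8) gives $r\ge r_0$, where $r_0\sim t$ and $e^{-r_0^2/2}=O(t^{(d+1)/2}\alpha)$. Sampling conditionally on $|Z|\ge r_0$ gives $\rho=O(t^{d-2}e^{-r_0^2/2}/\alpha)=O(t^{3(d-1)/2})$.

*Lower bounds.* Let $p=(p_0,p_2,\dots,p_d)$ be a probability vector with entries at least $1/(2d)$. Put $\bar a=\sum_j p_ja_j$ and $\nu=(a_1-\bar a)/|a_1-\bar a|$. For $r\in[t/4,t]$ consider
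$$E=\Big\{r\nu+y:\ e^{\langle a_1,y\rangle}>p_0+\sum_{j\ge2}p_je^{\langle a_j,y\rangle}\Big\}.$$
This is the event of a portfolio that is long in the first asset and short in the others.

Use the coordinates $y_1=\langle a_1-\bar a,y\rangle$ and $y'=(\langle a_j,y\rangle)_{j\ge2}$, which are nondegenerate uniformly in $p$. The event reads $y_1>g(y')$, where
$$g(y')=\log\Big(p_0+\sum_{j\ge2}p_je^{y'_j}\Big)-\sum_{j\ge2}p_jy'_j .$$
This function is convex, vanishes to first order at zero, and has a uniformly positive definite Hessian there. Its Hessian is bounded everywhere. Thus $c\min(|y'|^2,|y'|)\le g(y')\le C|y'|^2$, and
$$\mathbb P(E)\le Ce^{-r^2/2}\int_{y_1>g(y')}e^{-cty_1}\,dy_1\,dy'\le Ct^{-(d+1)/2}e^{-r^2/2}.$$

For a small constant $c_0$, the event contains
$$A=\{r\nu+y:\ 1/t<\langle\nu,y\rangle<2/t,\ \ |y-\langle\nu,y\rangle\nu|\le c_0t^{-1/2}\},$$
and $\mathbb P(A)\ge c\,\mathbb P(E)$. The points of $A$ have norm in $(r,r+3/t)$ and make an angle $O(t^{-3/2})$ with $\nu$. As $p$ varies, $\nu$ covers an open part of the sphere. So there are $ct^{3(d-1)/2}$ directions whose sets $A$ are disjoint, whatever the radii.

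For the second assertion, choose $r\in[t/2,t]$ in each direction so that $\mathbb P(E)=\alpha$. This is possible by continuity, since $\mathbb P(E)>\alpha$ at $r=t/2$ and $\mathbb P(E)\le\bar\Phi(t)$ at $r=t$. For the first assertion, let $r$ run through a grid of spacing $3/t$ in $[t/4,t/2]$. All these events have probability at least $\alpha$, and the number of disjoint sets grows by a factor of order $t^2$. Lemma 2 gives both lower bounds. □
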